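# On the Best Convergence Rate that Geometry Can Give Projected Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how much a Riemannian metric can accelerate projected primal-dual dynamics. The objective is smooth and strongly convex with condition number $\kappa\ge2$, and the constraints $Ax\le b$ have full row rank. The metric must be locally Lipschitz and positive definite up to the boundary. It may depend on the state, the constraints and the curvature bounds, but not otherwise on the objective. Let $\chi$ be the condition number of $AA^\top$ after scaling by the dual block of the inverse metric. For every $A$ and $b$, the flow has a stiffness-to-rate ratio of at least $(\kappa+\sqrt{\kappa\chi})/21$, and its Euler discretization has a worst-case convergence factor of at least $1-70/(\kappa\sqrt\chi)$. Constant metrics attain both orders, with global convergence. For the flow, a block-diagonal metric suffices.

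## I. INTRODUCTION

Primal-dual dynamics solve a constrained problem by descending its Lagrangian in the primal variable and ascending it in the multiplier [3]. Inequality constraints add a projection, which makes convergence rates difficult to estimate.

The projected dynamics were first shown to be asymptotically stable [4]. Exponential estimates followed for augmented Lagrangians [5]–[7]. Bansode, Chinde, Wagh, Pasumarthy and Singh [1], [2] took a geometric route. They use a natural gradient whose metric couples the primal and dual variables, and they report faster convergence as a parameter $k$ of the metric grows. This raises the question of what the best possible metric can achieve.

Existing lower bounds do not answer it. For methods that access $A$ through matrix-vector products, the complexity is of order $\sqrt{\kappa\operatorname{cond}(AA^\top)}\log(1/\varepsilon)$ [8], [9], and momentum methods now attain this with inequality constraints [10], [11]. Those lower bounds use specially built matrices, and they do not cover a metric computed by factorizing $A$. Giselsson and Boyd [12] obtain tight rates and select metrics, but for Douglas–Rachford splitting and ADMM.

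We answer the question for each individual constraint matrix of full row rank. We assume that $\kappa\ge2$ and that one metric, nondegenerate up to the boundary, serves all objectives with the given curvature bounds. Call a metric *explicit* if its projection acts on the multipliers by componentwise clipping, as the one in [1] does. Let $\chi^*$ be the condition number of $AA^\top$ after the best scaling of the rows of $A$. Among explicit metrics, including state-dependent ones:

- The least ratio of stiffness to decay rate for the flow is of order $\kappa+\sqrt{\kappa\chi^*}$. A constant diagonal metric attains it, so coupling gains at most a constant factor.
- The least number of Euler steps per $e$-fold asymptotic error reduction is of order $\kappa\sqrt{\chi^*}$. Every explicit metric therefore loses a factor of order $\sqrt\kappa$ to the momentum methods of [10] applied to the scaled problem.

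For other metrics we obtain the sharp trade-off between the rate and the conditioning of the projection subproblem.

The lower bound uses Tannenbaum's gain-margin argument [13], which has been applied to unconstrained [14], [15] and equality constrained optimization [16]. Our additional step is to compare two faces of the dual orthant. Together they force a fast oscillation in the skew part of the dynamics, and the gain margin limits its frequency. The upper bounds add a multiple of the Lagrangian to a velocity energy, an idea of Brayton and Moser [17]. For the flow, that energy is Fukushima's gap function [18].

### Notations

We write $|\cdot|$ for the Euclidean norm, $\|z\|_R^2=z^\top Rz$, and $u^\dagger$ for the conjugate transpose. Subscripts $x$ and $\lambda$ select blocks, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes an absolute constant that may change between occurrences.

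## II. PROBLEM FORMULATION

We study

$$\text{minimize } f(x)\quad\text{subject to } Ax\le b.\tag{1}$$

**Assumption 1.** The objective lies in the class $\mathcal F$ of $\mathcal C^2$ functions with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$ and $\kappa=L/\mu\ge2$.

**Assumption 2.** The matrix $A\in\mathbb R^{m\times n}$ has full row rank.

Put $z=(x,\lambda)$, $\Omega=\mathbb R^n\times\mathbb R^m_{\ge0}$, and

$$\mathcal L(z)=f(x)+\lambda^\top(Ax-b),\qquad G(z)=\begin{bmatrix}\nabla f(x)+A^\top\lambda\\ b-Ax\end{bmatrix}.$$

The unique saddle point $z^*$ satisfies $G(z^*)^\top(z-z^*)\ge0$ on $\Omega$. Write $\mathcal L^*=\mathcal L(z^*)$.

A *metric* is a locally Lipschitz field $R(z)$ of symmetric positive definite matrices on $\mathbb R^{n+m}$. It may depend arbitrarily on $A,b,\mu,L$, but it is the same for all $f\in\mathcal F$. The projected natural-gradient step is

$$d(z)=P_\Omega^{R(z)}\big[z-R(z)^{-1}G(z)\big]-z,$$

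where the projection is taken in the norm $\|\cdot\|_{R(z)}$. Equivalently, $z+d\in\Omega$ and

$$(G(z)+R(z)d)^\top(\tilde z-z-d)\ge0\quad\text{for all }\tilde z\in\Omega.\tag{2}$$

For $\beta>0$, the dynamics of [1] and its Euler discretization are

$$\dot z=\beta d(z)\quad\text{(the flow)},\qquad z_{t+1}=z_t+\beta d(z_t)\quad\text{(the iteration)}.$$

The step size $\alpha$ of [1] is absorbed into $R$.

Call $\Gamma=(R^{-1})_{\lambda\lambda}$ the *dual block*, so that

$$\Gamma^{-1}=R_{\lambda\lambda}-R_{\lambda x}R_{xx}^{-1}R_{x\lambda}.\tag{3}$$

Eliminating $x$ turns the projection into a quadratic program over $\lambda\ge0$ with Hessian $\Gamma^{-1}$. The metric is *explicit* when $\Gamma$ is diagonal. Let $q_1\le q_2$ be the extreme eigenvalues of $\Gamma^{1/2}AA^\top\Gamma^{1/2}$, and set

$$\chi(\Gamma)=q_2/q_1,\qquad \chi^*=\min_{\Gamma\succ0\text{ diagonal}}\chi(\Gamma).$$

**Definition II.1.** The flow has *rate* $r>0$ if, for each $f\in\mathcal F$, there is $C_f$ such that $|z(t)-z^*|\le C_f\exp(-rt)$ for all initial points in some neighborhood of $z^*$ in $\Omega$. The iteration has rate $r\in(0,1)$ if this holds with $(1-r)^t$ in place of $\exp(-rt)$. The flow has *stiffness* $\ell$ if, for each $f$, the field $\beta d$ is $\ell$-Lipschitz near $z^*$ in some norm.

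Increasing $\beta$ multiplies $r$ and $\ell$ equally, so the meaningful quantity for the flow is $\ell/r$.

**Remark 1.** For constant $R$,

$$\langle R^{-1}G(z)-R^{-1}G(z'),z-z'\rangle_R=(x-x')^\top(\nabla f(x)-\nabla f(x')).$$

This vanishes when $x=x'$. The strong monotonicity in the metric's own inner product that is invoked in [1] is therefore unavailable. We use no theorem from [1].

### A. Stability analysis on two faces

Suppose that the flow has rate $r$ and stiffness $\ell$, or that the iteration has rate $r$. Define, respectively,

$$\mathcal K=\{s\in\mathbb C:\operatorname{Re}s\le-r,\ |s|\le\ell\}\quad\text{or}\quad\mathcal K=\{s\in\mathbb C:|1+s|\le1-r\}.$$

In both cases $\operatorname{Re}s\le-r$ on $\mathcal K$.

Fix any $z^\circ=(x^\circ,0)$ with $Ax^\circ=b$. In this subsection and the next, $R$ without an argument means the matrix $R(z^\circ)/\beta$, and $\Gamma,q_1,q_2,\chi$ refer to it. Division by $\beta$ does not change $\chi$. Put

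$$J_H=\begin{bmatrix}H&A^\top\\-A&0\end{bmatrix},\qquad J=J_{\mu I}.$$

**Lemma II.1.** For every symmetric $H$ with $\mu I\preceq H\preceq LI$, all roots of $\det(J_H+sR)$ and of $\det(H+sR_{xx})$ lie in $\mathcal K$.

*Proof.* Let $\tau>0$. First take

$$f(x)=\tfrac12(x-x^\circ)^\top H(x-x^\circ)-\tau\mathbf 1^\top Ax.$$

Then $z^*=(x^\circ,\tau\mathbf 1)$ is interior to $\Omega$, and near it $d(z)=-R(z)^{-1}J_H(z-z^*)$.

Next put $x_\tau=x^\circ-\tau A^\top(AA^\top)^{-1}\mathbf 1$ and take $f(x)=\frac12(x-x_\tau)^\top H(x-x_\tau)$. Now $z^*=(x_\tau,0)$, with slack $\tau\mathbf 1$. For nearby $z=(x,0)$, the vector

$$d=\big(-R_{xx}(z)^{-1}H(x-x_\tau),\,0\big)$$

satisfies (2), because $(G+R(z)d)_x=0$ and $(G+R(z)d)_\lambda>0$. Thus the face $\lambda=0$ is locally invariant.

The two linearizations of $\beta d$ are $-\beta R(z^*)^{-1}J_H$ and $-\beta R_{xx}(z^*)^{-1}H$. Lemma A.1, applied to the iteration or to the time-one map of the flow, gives the rate condition on their eigenvalues. For the flow, the Lipschitz bound also gives $|s|\le\ell$. So the eigenvalues lie in the closed set $\mathcal K$. Let $\tau\to0$. ∎

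For a real unit vector $v\in\mathbb R^n$, write $\hat v=(v,0)$ and

$$F_v(s)=1+(L-\mu)\,\hat v^\top(J+sR)^{-1}\hat v.$$

**Lemma II.2.** Outside $\mathcal K$, the function $F_v$ is holomorphic and omits $(-\infty,0]$. Also $F_v(\infty)=1$.

*Proof.* Holomorphy follows from Lemma II.1, and the value at infinity from the definition. For $\theta\in[0,1]$ and $H=\mu I+\theta(L-\mu)vv^\top$,

$$\det(J_H+sR)=\det(J+sR)\,\big(1-\theta+\theta F_v(s)\big).$$

If $F_v(s)\le0$, this vanishes at $\theta=1/(1-F_v(s))$, contradicting Lemma II.1. ∎

If a holomorphic function $F$ on the unit disc omits $(-\infty,0]$, then $\sqrt F$ has positive real part. The Schwarz–Pick lemma gives

$$|F'(\zeta)|\le\frac{4|F(\zeta)|}{1-|\zeta|^2}.\tag{4}$$

For $\zeta_1,\zeta_2$ on one radius with $|\zeta_2|\le|\zeta_1|$, integration yields

$$|F(\zeta_1)|\le|F(\zeta_2)|\left(\frac{(1+|\zeta_1|)(1-|\zeta_2|)}{(1-|\zeta_1|)(1+|\zeta_2|)}\right)^2.\tag{5}$$

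### B. Geometry of the lower bound

Let $\omega>0$ be the spectral norm of the skew matrix $R^{-1/2}J_0R^{-1/2}$. This is the highest frequency of the linearized dynamics when the curvature of $f$ is removed.

#### 1) A good rate forces a fast oscillation

**Proposition II.3.** We have $\omega^2\ge r^2\kappa\chi/4$.

*Proof.* The roots of $\det(\mu I+sR_{xx})$ are at most $-r$, so $R_{xx}\preceq(\mu/r)I$. This is where inactive constraints enter the argument.

For arbitrary $x,\lambda$, take $z_1=(x,0)$ and $z_2=(-R_{xx}^{-1}R_{x\lambda}\lambda,\lambda)$. By (3),

$$(x^\top A^\top\lambda)^2=(z_1^\top J_0z_2)^2\le\omega^2\,(x^\top R_{xx}x)(\lambda^\top\Gamma^{-1}\lambda).\tag{6}$$

Hence $q_2\le\omega^2\mu/r$.

Now let $v=A^\top w$ be a unit vector and $\hat w=(0,w)$. Since $J\hat w=\hat v$ and $\hat w^\top J=-\hat v^\top$,

$$F_v(0)=1,\qquad F_v'(0)=(L-\mu)\,w^\top R_{\lambda\lambda}w.$$

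The map $s=2r\zeta/(1-\zeta)$ sends the unit disc onto $\operatorname{Re}s>-r$. Thus (4) gives $2rF_v'(0)\le4$, and therefore

$$\Gamma^{-1}\preceq R_{\lambda\lambda}\preceq\frac{2}{r(L-\mu)}AA^\top.$$

It follows that $q_1\ge r(L-\mu)/2\ge rL/4$. Dividing the bounds on $q_2$ and $q_1$ proves the claim. ∎

#### 2) Stability limits the oscillation

**Lemma II.4.** Some real unit vector $v$ satisfies $|F_v(i\omega)|\ge(\kappa+1)/2$.

*Proof.* Choose $\xi\ne0$ with $(J_0+i\omega R)\xi=0$. This matrix is skew-Hermitian, so also $\xi^\dagger(J_0+i\omega R)=0$. If $\xi_x=0$, then $\xi^\dagger J_0\xi=0$, which forces $\xi^\dagger R\xi=0$. We may therefore normalize $|\xi_x|=1$.

Let $v$ be the unit vector along the longer of $\operatorname{Re}\xi_x$ and $\operatorname{Im}\xi_x$. Then $|\xi_x^\dagger v|^2\ge1/2$.

Let $u$ solve $(J+i\omega R)u=\hat v$. Multiplying by $\xi^\dagger$ gives $\mu\xi_x^\dagger u_x=\xi_x^\dagger v$, so $|u_x|^2\ge1/(2\mu^2)$. Multiplying by $u^\dagger$ and taking real parts gives

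$$\operatorname{Re}\hat v^\top u=\mu|u_x|^2\ge1/(2\mu).$$

Hence $\operatorname{Re}F_v(i\omega)\ge1+(\kappa-1)/2$. ∎

**Theorem II.5.** Let Assumptions 1 and 2 hold. Take any metric and any $\beta>0$. Let $\chi$ be computed from the dual block at any point $(x^\circ,0)$ with $Ax^\circ=b$.

(a) If the flow has rate $r$ and stiffness $\ell$, then $\ell/r\ge(\kappa+\sqrt{\kappa\chi})/21$.

(b) If the iteration has rate $r$, then $1/r\ge\kappa\sqrt\chi/70$.

*Proof.* Fix $v$ from Lemma II.4.

(a) Suppose $\omega>\ell$. Apply (5) in the variable $\zeta=\ell/s$, with $\zeta_2=0$:

$$\frac32\le|F_v(i\omega)|\le\left(\frac{\omega+\ell}{\omega-\ell}\right)^2.$$

Since $(11/9)^2<3/2$, we have $\omega\le10\ell$ in all cases. Proposition II.3 gives $20\,\ell/r\ge\sqrt{\kappa\chi}$.

By Lemma II.1, each eigenvalue $\eta$ of $R_{xx}$ satisfies $L/\eta\le\ell$ and $\mu/\eta\ge r$. So $\ell/r\ge\kappa$. Add the two bounds.

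(b) Use the variable $\zeta=1/(1+s)$, and put $a=\sqrt{1+\omega^2}$. As above, $3/2\le((a+1)/(a-1))^2$, so $a\le10$. The derivative of $F_v$ at $\zeta=0$ is $(L-\mu)\|\hat v\|_{R^{-1}}^2$, which is at most $4$ by (4).

For $\operatorname{Re}s>0$ and $u=(J+sR)^{-1}\hat v$,

$$\operatorname{Re}s\cdot u^\dagger Ru\le|\hat v^\top u|\le(u^\dagger Ru)^{1/2}\|\hat v\|_{R^{-1}}.$$

Thus $|\hat v^\top u|\le\|\hat v\|^2_{R^{-1}}/\operatorname{Re}s$, and so $|F_v(s)|\le1+4/\operatorname{Re}s$.

Compare $i\omega$ with $s'=a(1+i\omega)-1$, whose real part is $a-1$. Their images lie on one radius and have moduli $1/a$ and $1/a^2$. By (5),

$$\frac\kappa2\le|F_v(i\omega)|\le\left(\frac{(a+1)^2}{a^2+1}\right)^2\frac{a+3}{a-1}\le\frac{4(a+1)(a+3)}{\omega^2}\le\frac{572}{\omega^2}.$$

Proposition II.3 now gives $r^2\kappa^2\chi\le4576<70^2$. ∎

### C. Metrics that attain the bounds

#### 1) Constructing the metrics

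Fix any $\Gamma\succ0$, with its associated $q_1,q_2,\chi$. Take $\beta=1$ and the constant metric

$$\|z\|_R^2=\nu\,|x-cA^\top\lambda|^2+\gamma^{-1}\lambda^\top\Gamma^{-1}\lambda,\qquad\nu=\mu T,\quad\gamma=\frac{L}{Tq_1}.\tag{7}$$

Its dual block is $\gamma\Gamma$, which has the same $\chi$. We use two parameter choices:

- **(F)** For the flow, $T=\kappa+\sqrt{\kappa\chi}$ and $c=0$.
- **(I)** For the iteration, $T=12\kappa\sqrt\chi$ and $c=4/\sqrt{\mu\nu}$.

For diagonal $\Gamma$, and with $g=\nabla f(x)+A^\top\lambda$, one iteration is

$$\lambda^+=\big[\lambda+\gamma\Gamma(A(x-cg)-b)\big]_+,\qquad x^+=x-g/\nu+cA^\top(\lambda^+-\lambda).$$

A correction proportional to $Ag$ also appears in the dual step of [10].

For the proofs, replace $(A,b,\lambda)$ by $(\Gamma^{1/2}A,\Gamma^{1/2}b,\Gamma^{-1/2}\lambda)$. This makes $\Gamma=I$ and turns the orthant into a closed convex cone, which is all that we use.

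For any vector $u$, write $u_y=u_x-cA^\top u_\lambda$. Both choices satisfy $T\ge\kappa$, $\gamma q_2\le\nu$ and $c^2\mu\nu\le16$. Cauchy–Schwarz gives

$$\nu|u_y|^2\le\|u\|_R^2,\qquad|A^\top u_\lambda|^2\le\nu\|u\|_R^2,\qquad L|u_x|^2\le\Big(\frac\kappa T+c^2\gamma q_2L\Big)\|u\|_R^2.\tag{8}$$

The last factor is at most $1$ under (F), and at most $1/12+1/9<1/4$ under (I). Moreover,

$$u^\top J_0u'=u_y^\top A^\top u'_\lambda-u_\lambda^\top Au'_y\le\sqrt{\gamma q_2/\nu}\,\|u\|_R\|u'\|_R.$$

Consequently $R^{-1}G$ is $2$-Lipschitz and $d$ is $4$-Lipschitz in $\|\cdot\|_R$.

#### 2) Estimates for the Lagrangian

For $z\in\Omega$, put

$$d=d(z),\qquad z^+=z+d,\qquad\delta=\|d\|_R,\qquad\psi=-(G(z)+Rd)^\top d.$$

By (2), $\psi\ge0$ and $g=-\nu d_y$. Therefore

$$\nabla\mathcal L(z)^\top d=2g^\top d_x-G(z)^\top d=\delta^2+\psi-2\nu d_y^\top d_x.\tag{9}$$

Taylor expansion gives

$$0\le\mathcal L(z^+)-\mathcal L(z)-\nabla\mathcal L(z)^\top d-d_\lambda^\top Ad_x\le\tfrac L2|d_x|^2.\tag{10}$$

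**Lemma II.6.** Under either choice, for $z\in\Omega$,

$$\|z-z^*\|_R\le CT\delta,\qquad\mathcal L^*-\mathcal L(z^+)\le CT\delta^2,\qquad\mathcal L^*-\mathcal L(z)\ge-\tfrac T2\delta^2.$$

*Proof.* Let $w=G(z^+)-G(z)-Rd$. Then $\|w\|_{R^{-1}}\le3\delta$, and $|w_x|^2\le9\nu\delta^2$ because $R_{xx}=\nu I$. Condition (2) becomes

$$(G(z^+)-w)^\top(\tilde z-z^+)\ge0\quad\text{for all }\tilde z\in\Omega.\tag{11}$$

Put $u=z^+-z^*$, $p=\nabla f(x^+)-\nabla f(x^*)$ and $D=u_x^\top p$. Assumption 1 gives $\mu|u_x|^2\le D$ and $|p|^2\le LD$. From (11) and the saddle-point condition,

$$D=u^\top(G(z^+)-G(z^*))\le u^\top w\le3\delta\|u\|_R,\qquad A^\top u_\lambda=w_x-p.$$

Thus $\|(u_x,0)\|_R^2\le TD$, and

$$\|(0,u_\lambda)\|_R^2\le\Big(\nu c^2+\frac1{\gamma q_1}\Big)|A^\top u_\lambda|^2\le\frac{17T}{L}|w_x-p|^2\le C(T^2\delta^2+TD).$$

It follows that $\|u\|_R^2\le C(T^2\delta^2+T\delta\|u\|_R)$. Hence both $\|u\|_R$ and $\|(0,u_\lambda)\|_R$ are at most $CT\delta$. This proves the first claim.

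For the second, (11) gives

$$\mathcal L^*-\mathcal L(z^+)\le\mathcal L(x^+,\lambda^*)-\mathcal L(z^+)=(b-Ax^+)^\top u_\lambda\le w_\lambda^\top u_\lambda\le CT\delta^2.$$

For the third, strong convexity gives

$$\mathcal L(z)\le\min_{x'}\mathcal L(x',\lambda)+\frac{|g|^2}{2\mu}\le\mathcal L^*+\frac T2\delta^2.\qquad∎$$

#### 3) Exponential convergence

**Theorem II.7.** Let Assumptions 1 and 2 hold. Use the metric (7) with $\beta=1$, and start anywhere in $\Omega$.

(a) Under (F), the flow has stiffness $4$ and

$$\|z(t)-z^*\|_R\le CT\sqrt{W(z(0))}\,\exp\!\big(-t/(CT)\big),$$

where $W$ is the continuous function in (12).

(b) Under (I), the iteration satisfies

$$\|z_t-z^*\|_R\le CT\Big(1-\frac1{CT}\Big)^t\|z_0-z^*\|_R.$$

*Proof.* (a) The flow remains in $\Omega$, since $\dot z=z^+-z$ with $z^+\in\Omega$. Consider the gap function

$$\phi(z)=\max_{\tilde z\in\Omega}\Big\{G(z)^\top(z-\tilde z)-\tfrac12\|z-\tilde z\|_R^2\Big\}=\psi+\tfrac12\delta^2.$$

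Its maximizer $z^+$ is unique, so $\phi$ is $\mathcal C^1$ with $\nabla\phi=G+Rd-(\nabla G)^\top d$ [18]. Hence $\dot\phi\le-\psi-\mu|d_x|^2$. Define

$$W=\phi+\frac{\mathcal L^*-\mathcal L}{2T}.\tag{12}$$

Here $d_y=d_x$ and $\nu=\mu T$, so (9) gives $\dot W\le-(\delta^2+\psi)/(2T)$.

By (8)–(10), $\mathcal L(z^+)-\mathcal L(z)\le\psi+3\delta^2$. Lemma II.6 then yields

$$\delta^2/4\le W\le C(\delta^2+\psi).$$

Thus $\dot W\le-W/(CT)$, and the first estimate of Lemma II.6 completes the proof.

(b) Write

$$d=d(z_t),\quad d'=d(z_{t+1}),\quad e=d'-d,\quad p=\nabla f(x_{t+1})-\nabla f(x_t),\quad D=d_x^\top p.$$

Apply (2) at $z_t$ with $\tilde z=z_{t+2}$, and at $z_{t+1}$ with $\tilde z=z_{t+1}$. Adding gives

$$d'^\top Re+d_x'^\top p+d'^\top J_0d\le0.$$

Since $cA^\top u_\lambda=u_x-u_y$ for every $u$,

$$c\,d'^\top J_0d=d_y'^\top d_x-d_x'^\top d_y=e_y^\top(2d_x+e_x)-(d_x'^\top d_y'-d_x^\top d_y).$$

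With $V(u)=\frac12\|u\|_R^2-u_x^\top u_y/c$, we obtain

$$V(d')-V(d)\le-\tfrac12\|e\|_R^2-D-e_x^\top p-e_y^\top(2d_x+e_x)/c.$$

By (8), every $u$ satisfies $|u_x|\le\|u\|_R/(2\sqrt L)$ and $|u_y|/c\le\sqrt\mu\,\|u\|_R/4$. In particular,

$$\tfrac38\|u\|_R^2\le V(u)\le\tfrac58\|u\|_R^2.$$

Using also $|p|^2\le LD$ and $\mu|d_x|^2\le D$, we find

$$V(d')-V(d)\le-\tfrac38\|e\|_R^2+\|e\|_R\sqrt D-D\le-\tfrac13D\le-\tfrac\mu3|d_x|^2.\tag{13}$$

Let $\delta_t=\|d\|_R$. Equations (8)–(10) give

$$\mathcal L(z_{t+1})-\mathcal L(z_t)\ge\delta_t^2-3\sqrt\nu\,\delta_t|d_x|\ge\tfrac12\delta_t^2-\tfrac92\nu|d_x|^2.$$

Set $W_t=V(d(z_t))+(\mathcal L^*-\mathcal L(z_t))/(16T)$. Since $9/32<1/3$,

$$W_{t+1}\le W_t-\frac{\delta_t^2}{32T}.$$

Lemma II.6 and (13) give $W_t\ge\delta_t^2/4$ and $W_{t+1}\le C\delta_t^2$. Therefore $(1+1/(CT))W_{t+1}\le W_t$. Finally, $W_1\le C\delta_0^2$ and $\delta_0\le4\|z_0-z^*\|_R$. The first estimate of Lemma II.6 gives the result. ∎

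**Corollary II.8.** Under Assumptions 1 and 2, the infimum over explicit metrics and $\beta>0$ satisfies

$$\inf\frac\ell r=\Theta\big(\kappa+\sqrt{\kappa\chi^*}\big)\ \text{ for the flow},\qquad\inf\frac1r=\Theta\big(\kappa\sqrt{\chi^*}\big)\ \text{ for the iteration}.$$

Over all metrics with $\operatorname{cond}\Gamma\le\vartheta$, where $\vartheta\ge1$, the same formulas hold with $\chi^*$ replaced by $\max\{1,\operatorname{cond}(AA^\top)/\vartheta\}$. All implied constants are absolute.

*Proof.* Combine Theorems II.5 and II.7. For the second statement, use $\operatorname{cond}(AA^\top)\le\chi(\Gamma)\operatorname{cond}\Gamma$. Equality holds for $\Gamma=(AA^\top)^{-\theta}$ with $0\le\theta\le1$. ∎

## III. WORKED EXAMPLES

The natural gradient computed in [1], with step size $\alpha$, corresponds to

$$R^{-1}=\alpha\begin{bmatrix}kI&A^\top\\A&kI\end{bmatrix},\qquad k^2>q_2,\tag{14}$$

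where $q_1,q_2$ are now the extreme eigenvalues of $AA^\top$. This metric is explicit, and $\chi=q_2/q_1$ for every $k$. As $k\to\infty$, we have $R^{-1}=\alpha k(I+O(1/k))$. To leading order, increasing $k$ is therefore increasing the Euclidean step size.

**Proposition III.1.** Suppose that $k^2\ge2q_2$, or that $q_2/2$ is an eigenvalue of $AA^\top$. If the iteration with metric (14) has rate $r$, then $1/r\ge\kappa\chi/8$.

*Proof.* Absorb $\beta$ into $\alpha$. For $H=hI$, each eigenvalue $q$ of $AA^\top$ contributes the factor

$$s^2+\alpha khs+\alpha^2q(k^2-q)$$

to $\det(J_H+sR)$. On $\mathcal K$ we have $1/2\le-\operatorname{Re}(1/s)\le1/r$. Summing over the two roots and using Lemma II.1 gives

$$1\le\frac{kh}{\alpha q(k^2-q)}\le\frac2r.$$

By hypothesis, some eigenvalue $q$ lies in $[q_2/2,k^2/2]$. With $h=\mu$, the left inequality gives $\alpha k\le4\mu/q_2$. With $h=L$ and $q=q_1$, the right inequality gives $2/r\ge L/(\alpha kq_1)\ge\kappa\chi/4$. ∎

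As a second example, take two constraints in the plane whose unit normals meet at an angle $\varphi\in(0,\pi/2]$. For diagonal $\Gamma$, the ratio $(\operatorname{tr}\Gamma AA^\top)^2/\det(\Gamma AA^\top)$ is least when the two weights agree. Hence $\chi^*=\cot^2(\varphi/2)$, and the methods compare as follows.

| Method | Steps per $e$-fold asymptotic reduction |
|---|---|
| Metric (14), any $k\ge2$ and any step size | $\Omega(\kappa/\varphi^2)$ |
| Best explicit metric, attained by (7) | $\Theta(\kappa/\varphi)$ |
| Momentum methods [10] | $O(\sqrt\kappa/\varphi)$ |

## IV. CONCLUSIONS AND DISCUSSION

Under Assumptions 1 and 2, the best order of convergence depends on the metric only through its dual block. That block also determines the projection subproblem, so any ill-conditioning of the constraints that a metric removes reappears in the projection. For a given dual block, state dependence improves neither order. Coupling does not improve the order for the flow. For the iteration, the coupling in (7) is optimal and gains a factor of order $\sqrt\chi$ over (14) with large $k$.

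We have not optimized the constants. Metrics that become singular on the boundary, such as barrier metrics, are not covered. For metrics that depend on the Hessian of a quadratic objective, we prove only the dimension-dependent bound of Proposition A.2.

## REFERENCES

[1] P. Bansode, V. Chinde, S. R. Wagh, R. Pasumarthy, N. M. Singh, "On the geometry and linear convergence of primal-dual dynamics," arXiv:2010.02738.

[2] P. Bansode, V. Chinde, S. R. Wagh, R. Pasumarthy, N. M. Singh, "On the exponential stability of projected primal-dual dynamics on a Riemannian manifold," arXiv:1905.04521.

[3] K. Arrow, L. Hurwicz, H. Uzawa, *Studies in Linear and Non-linear Programming*, 1958.

[4] A. Cherukuri, E. Mallada, J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters*, 2016.

[5] G. Qu, N. Li, "On the exponential stability of primal-dual gradient dynamics," arXiv:1803.01825.

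[6] D. Ding, M. R. Jovanović, "Global exponential stability of primal-dual gradient flow dynamics based on the proximal augmented Lagrangian: A Lyapunov-based approach," arXiv:1910.00783.

[7] M. Li, L. Zhu, M. Nagahara, "A common Lyapunov matrix approach to the exponential stability of augmented primal-dual gradient flow as LPV systems," arXiv:2604.15624.

[8] A. Salim, L. Condat, D. Kovalev, P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," *AISTATS*, 2022.

[9] D. Kovalev, E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601.

[10] M. Li, P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," arXiv:2602.23727.

[11] L. Condat, A. Sadiev, P. Richtárik, "A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization," arXiv:2604.09245.

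[12] P. Giselsson, S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," arXiv:1410.8479.

[13] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *International Journal of Control*, 1980.

[14] V. Ugrinovskii, I. R. Petersen, I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

[15] W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882.

[16] I. K. Ozaslan, T. T. Georgiou, M. R. Jovanović, "Automated algorithm design via Nevanlinna-Pick interpolation," arXiv:2509.21416.

[17] R. K. Brayton, J. K. Moser, "A theory of nonlinear networks I," *Quarterly of Applied Mathematics*, 1964.

[18] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, 1992.

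## APPENDIX

The first result is a standard linearization fact, stated in the form that Definition II.1 requires.

**Lemma A.1.** Let $\Phi(u)=Bu+o(|u|)$ on a neighborhood $U$ of $0$, and let $0<\rho<1$. Suppose that $|\Phi^t(u)|\le C_0\rho^t$ whenever $u,\dots,\Phi^{t-1}(u)\in U$. Then $B$ has spectral radius at most $\rho$.

*Proof.* Suppose the spectral radius is $\rho_1>\rho$. Split the space into the spectral subspace $E_1$ of the eigenvalues of modulus $\rho_1$ and its invariant complement $E_2$. For small $\eta>0$ with $\rho_1-2\eta>\rho$, there are norms such that

$$\|Bu\|\ge(\rho_1-\eta)\|u\|\ \text{ on }E_1,\qquad\|Bu\|\le(\rho_1-3\eta)\|u\|\ \text{ on }E_2.$$

Use the maximum of these norms on the sum. Choose a ball in $U$ on which $\|\Phi(u)-Bu\|\le\eta\|u\|$. In this ball, $\Phi$ preserves the cone $\|u_1\|\ge\|u_2\|$, and on that cone $\|\Phi(u)\|\ge(\rho_1-2\eta)\|u\|$.

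An orbit starting close enough to $0$ never leaves the ball: continuity at $0$ controls finitely many steps, and the assumed bound controls the rest. A nonzero such orbit in the cone contradicts that bound. ∎

**Proposition A.2.** Let Assumption 2 hold, fix $H\succ0$, and put $K=AH^{-1}A^\top$. Allow the metric to depend on $H$, and require Definition II.1 only for the quadratics with Hessian $H$. With $\Gamma$ evaluated at $z^\circ$,

$$\frac\ell r\ge(n+m)^{-3/2}\sqrt{\operatorname{cond}(\Gamma^{1/2}K\Gamma^{1/2})},$$

where $\ell=2$ for the iteration.

*Proof.* Use the notation of Section II-A. The proof of Lemma II.1 applies to this $H$, so $R_{xx}\preceq H/r$. By (6), every eigenvalue of $\Gamma K$ is at most $\omega^2/r$.

Put $N=n+m$ and $X=R^{-1/2}J_HR^{-1/2}$. The eigenvalues of $X$ have moduli in $[r,\ell]$, and its symmetric part $X_s$ is positive semidefinite. In the Frobenius norm,

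$$2\omega^2\le\|X-X_s\|_F^2=\|X_s\|_F^2-\operatorname{tr}X^2\le(\operatorname{tr}X)^2+N\ell^2\le2N^2\ell^2.$$

The symmetric part of $X^{-1}$ is also positive semidefinite, with trace at most $N/r$. For $\hat w=(0,w)$, it follows that

$$w^\top K^{-1}w=\hat w^\top J_H^{-1}\hat w\le(N/r)\,w^\top\Gamma w.$$

The eigenvalues of $\Gamma K$ therefore lie in $[r/N,\ N^2\ell^2/r]$. ∎

In the planar example of Section III, give $H$ the eigenvalue $\mu$ on the leading right singular vector of $A$ and $L$ on the other. Then $K$ has equal diagonal entries and condition number $\kappa\chi^*$. Every explicit metric thus has $\ell/r\ge\sqrt{\kappa\chi^*}/8$, even when it is designed for this Hessian.
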